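# Reusable Stitching: Directed Random Walks of Any Length from One Small Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel algorithms generate long random walks by stitching together segments sampled in advance. Their pools of segments grow with the length of the walks and are used up by the stitching. In the local algorithm of Kapralov, Lattanzi, Nouri and Tardos the pool is also fitted to the root. We show that none of this is necessary for sampling endpoints. For every constant $h$, every weighted directed graph has one read-only pool of $\widetilde O(m+n^{1+1/h})$ segments that serves every root and every polynomially bounded length. An endpoint is sampled in polylogarithmic time, with inverse polynomial error, as many times as desired. We assume nothing about reversibility, mixing or periodicity. We also show that in space $\lambda n$ a sample needs $\Omega(\log n/\log(\lambda\log n))$ memory accesses.

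## 1 Introduction

Many applications of random walks, such as PageRank estimation and local clustering, use only the vertex where each walk ends. They need many independent endpoints, and the walks may be long.

The standard way to shorten the simulation is *stitching*: sample short segments in advance and concatenate them. It was used for streams by Das Sarma, Gollapudi and Panigrahy [DGP11] and for MapReduce by Bahmani, Chakrabarti and Xin [BCX11]. In the massively parallel (MPC) model, Łącki et al. [LMOS20] obtained independent walks from all vertices, also in directed graphs. Kapralov, Lattanzi, Nouri and Tardos [KLNT21] made stitching local. They generate $B^*$ walks of length $\ell$ from one root of an undirected graph in total space $\widetilde O(m\lambda\ell^4+B^*\lambda\ell)$, after $O(\log_\lambda B^*)$ cycles that learn where segments will be needed.

The pool in [KLNT21] is specialized in three ways. Its budgets depend on the root, each segment is reserved for one position in the walk, and each segment is used once. These restrictions seem hard to lift. Reusing a segment correlates the walks that share it. A query for step $t$ must also account for time exactly, since in a directed graph the laws at steps $t$ and $t+1$ may have disjoint supports. We therefore ask: *can one small pool, fixed in advance and never consumed, supply independent endpoints for every root and every length?*

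We show that it can, in every directed graph.

**The model.** The graph is preprocessed into a read-only memory. A query $(r,t)$ reads this memory, uses fresh random bits, and returns a vertex. Its *error* is the total variation distance between the law of the answer and $P^t(r,\cdot)$, where $P$ is the transition matrix. If every query has error at most $\varepsilon$, then any $B^*$ adaptively chosen queries are jointly within $B^*\varepsilon$ of exact independent samples.

**Our contributions.** The main result is the following.

**Theorem 1.** *Let $P$ be a stochastic matrix on $n$ vertices with $m$ nonzero entries. Let $\ell\ge1$ and $1\le h\le\log_2n$ be integers, let $0<\varepsilon\le1/2$, and put $L=\log_2(n\ell/\varepsilon)$. There is a data structure of size $(m+n^{1+1/h})L^{O(h)}$ that answers every query $(r,t)$ with $t\le\ell$ in time $L^{O(h)}$ and with error at most $\varepsilon$.*

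We derive it from a statement about walks that can die. A *chain* is a nonnegative matrix $P$ with row sums at most $1$, where the missing mass is the probability of dying. It has *lifetime at most $T$* if the row sums of $\sum_tP^t$ are at most $T$.

**Theorem 2.** *Let $P$ be a chain on $n$ vertices with $m$ nonzero entries and lifetime at most $T$. Let $h,\varepsilon$ be as above and put $L=\log_2(nT/\varepsilon)$. There is a data structure of size $(m+n^{1+1/h})L^{O(h)}$ that, given any start vertex, samples the last vertex of the walk jointly with the number of steps taken, in time $L^{O(h)}$ and with error at most $\varepsilon$.*

**Remark 1.** The parameter $h$ trades space for time. Suppose $\ell$ and $1/\varepsilon$ are at most quasipolynomial in $n$. A constant $h$ gives polylogarithmic query time. Taking $h\approx\sqrt{\log n/\log\log n}$ gives size $m\cdot2^{O(\sqrt{\log n\log\log n})}$ and time $2^{O(\sqrt{\log n\log\log n})}$.

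For comparison, take a sparse directed graph and $\ell=B^*=n$. Walking costs time $n$ per endpoint. Storing powers of $P$, storing $B^*$ sampled endpoints per vertex as in [FR04], and keeping a segment for each vertex and position all take quadratic space. Theorem 1 gives space $n^{1.01}$ and polylogarithmic time. We know of no earlier structure for general directed graphs with space $n^{2-\Omega(1)}$ and query time $n^{o(1)}$ in this regime.

The central difficulty is the exact length. Adding a clock to the state multiplies the graph by $\ell$. For reversible chains one can handle time through rational approximation on a real interval, as in [OSV12]. The eigenvalues of directed chains can lie anywhere near the unit circle, however. A rational function at distance less than $1$ from $z^t$ on that circle winds $t$ times around the origin, so its degree is at least $t$.

Our main idea is to cut the walk into three parts. The first part consists of a few exits from small sets, and it has low rank at every Fourier frequency of the elapsed time. The last part runs for a smoothly distributed time, and its ranks have a small sum over all frequencies. The long middle part then has to satisfy few linear constraints, so it can be replaced by few weighted segments.

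Our second contribution is a lower bound, valid for all data structures.

**Theorem 3.** *For infinitely many $n$ there is $t=\Theta(\log n)$ such that the following holds for $1\le\lambda\le n$. Suppose a data structure stores every $30$-regular undirected graph on $n$ vertices in $\lambda n$ words of $O(\log n)$ bits, and answers all queries $(r,t)$ with error at most $1/4$. Then it reads $\Omega(\log n/\log(\lambda\log n))$ words in the worst case.*

For $\lambda\ge\log n$ this is $\Omega(\log_\lambda n)$, which has the same form as the cycle count of [KLNT21]. It is not a lower bound on MPC rounds.

**Remark 2.** Unlike [KLNT21], we guarantee the law of the endpoint and not of the whole trajectory. The preprocessing uses linear algebra in dimension $\mathrm{poly}(n,\ell,L)$, and we do not claim that it is near-linear or parallel. The gap between $\Omega(h)$ and $L^{O(h)}$ accesses remains open.

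**Additional related works.** When $P$ is deterministic, our query asks for an iterate $f^t(r)$. Munro et al. [MRRR12] support this in linear space and constant time. Biswas, Pyne and Rubinfeld [BPR22] answer position queries in arbitrary order without preprocessing, in time $\widetilde O(\sqrt n)$ on regular expanders. Ahmadinejad et al. [APP+23] sparsify powers of directed chains in a spectral sense, which does not preserve individual rows in total variation.

Several of our tools have earlier sources.

- Skipping to the exit of a set is the shortcutting method for random spanning trees [KM09, MST15]. The closest construction is Schild's family of shortcutting sets with small overlap in undirected graphs [Sch18].
- Our sets are level sets of PageRank, as in [ACL06], with random thresholds, as in [KT02]. Lemma 1 is in the spirit of the dichotomy between small non-expanding sets and low rank [ABS15].
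- Lemma 2 is a quantitative form of the fact that Doeblin's condition implies quasi-compactness [YK41].
- Lemma 3 is a matrix analogue of the Fourier sparsity of sums of independent integer variables [DKS16].
- Thinning a measure on paths by Carathéodory's theorem is known as recombination [LL12].

**Notation.** We record elapsed time with a variable $z$. For a series of matrices $X=\sum_{t\ge0}X_tz^t$, let
$$\|X\|=\max_x\sum_{y,t}|X_t(x,y)|.$$
This norm is submultiplicative. For a single matrix it is the $\ell_\infty$ operator norm, and $\|X(z)\|\le\|X\|$ when $|z|=1$. The *Green series* of a chain is $G=(I-zP)^{-1}$, so lifetime at most $T$ means $\|G\|\le T$. We write $P_{U,U'}$ for a submatrix and $P_U=P_{U,U}$, padded with zeros when needed. Finally, $a_+=\max(a,0)$ and $\|f\|_\nu^2=\sum_x\nu(x)|f(x)|^2$.

## 2 Reusable stitching

This section proves Theorem 2. Throughout, we fix
$$K=n^{1/(4h)},\qquad w=\lceil CL^2\rceil,\qquad j^*=\lceil\log_2(2T)\rceil,$$
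where $C$ is a large absolute constant. The construction is recursive. We describe it for a chain $P$ of lifetime at most $T$ on a set $W$ of $k\le n$ vertices.

### 2.1 Overview of the construction

**Pools.** A *pool* is a directed acyclic graph whose nodes are labeled by vertices of $W$. Each vertex $x$ has a designated source and a designated sink, both labeled $x$. Each arc has a positive weight and an integer length $t\ge0$. An arc of length $t$ from label $x$ to label $y$ is allowed only if $P^t(x,y)>0$. Thus an arc is a walk segment, of which we keep only the ends and the length.

The *value* of a pool is the series whose $(x,y)$ entry is
$$\sum_{\text{paths from source }x\text{ to sink }y}(\text{product of weights})\cdot z^{\text{total length}}.$$
Its *size* is the number of arcs, and its *depth* is the largest number of arcs on a path. Pools can be added or multiplied by connecting them in parallel or in series with arcs of length zero. Our goal is a small, shallow pool whose value is close to $G$.

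**Moves.** Let $\mathcal U$ be a family of subsets of $W$, with repetitions allowed, in which each $x$ lies in $\omega(x)\ge1$ sets. A *move* from $x$ picks one of these sets uniformly and walks until it leaves the set or dies. The *move matrix* gives the law of the vertex at which a surviving move ends.

A substochastic matrix $Y$ is *$\kappa$-flat* if there is a positive vector $\nu$ of total mass at most $\kappa$ such that $\sum_y(Y(x,y)-\nu(y))_+\le1/10$ for every $x$.

**Lemma 1 (Cover).** *There are $\omega,N_1\le L^{O(1)}$ and $\kappa\le KL^{O(1)}$ such that every chain on $W$ of lifetime at most $T$ has a family $\mathcal U$ with the following properties.*

1. *Every set has at most $\max(1,k/K)$ vertices.*
2. *$1\le\omega(x)\le\omega$ for all $x$.*
3. *The $N_1$-th power of the move matrix is $\kappa$-flat.*

The proof is in Appendix A.

**Smoothing.** For $j\ge0$ put $\alpha_j=2^{-j}$ and
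$$R_j=(I-(1-\alpha_j)zP)^{-1},\qquad F_j=\alpha_jzPR_j,\qquad B_j=\tfrac12(I+F_j),\qquad E_j=F_j^w.$$
The series $F_j$ runs the walk for a geometric time of mean $2^j$. All these series commute and have nonnegative coefficients. They satisfy $\|R_j\|\le\min(T,1/\alpha_j)$ and $\|F_j\|,\|B_j\|\le1$.

Direct calculation gives $F_j=B_jF_{j-1}$ and $I-B_j=\frac12(I-zP)R_j$. Hence
$$E_j=B_j^w\cdots B_1^w(zP)^w,\qquad G(E_{j-1}-E_j)=\tfrac12\sum_{a<w}R_jB_j^aE_{j-1}.$$
Summing over $j$, we obtain
$$G=\sum_{t<w}(zP)^t+\frac12\sum_{j=1}^{j^*}\sum_{a<w}R_jB_j^a\,B_{j-1}^w\cdots B_1^w(zP)^w+GE_{j^*}.\tag{1}$$
Since $\|F_{j^*}\|\le2^{-j^*}T\le1/2$, the last term has norm at most $T2^{-w}$.

In the double sum, every occurrence of $R_i$, including those inside $B_i$, has the factor $E_{i-1}$ to its right. So we need to approximate $R_i$ only after multiplication by $E_{i-1}$.

**Jumps.** Fix $1\le j\le j^*$. Let $P'=(1-\alpha_j)P$, and let $\mathcal U_j$ be the family that Lemma 1 gives for $P'$. With $G_U=(I-zP'_U)^{-1}$ and $D=\mathrm{diag}(1/\omega(x))$, define
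$$A=D\sum_{U\in\mathcal U_j}G_U,\qquad Q=D\sum_{U\in\mathcal U_j}G_U\,zP'_{U,W\setminus U}.$$
Then $Q(1)$ is the move matrix of $P'$, and $\|Q\|\le1$, $\|A\|\le T$. Splitting a walk at its first exit from a set gives $R_j=A+QR_j$. With $N=2wN_1$, it follows that $R_j=\sum_{a<N}Q^aA+Q^NR_j$. We replace this by
$$\widetilde R_j=\sum_{a<N}Q^aA+Q^NJ,\tag{2}$$
where the *jump* $J$ is the sparse nonnegative series of Lemma 4 below.

> **Algorithm 1: Build$(P)$**
>
> 1. If $W$ is one vertex and $P=(p)$, return the pool for $\prod_{0\le i<\lceil\log_2(wT)\rceil}\bigl(1+(pz)^{2^i}\bigr)$.
> 2. For $j=1,\dots,j^*$:
>    - find $\mathcal U_j$ by Lemma 1 and $J$ by Lemma 4;
>    - for each $U\in\mathcal U_j$, call Build$((1-\alpha_j)P_U)$;
>    - form a pool for (2), using the returned pools in place of the series $G_U$.
> 3. Return the pool for (1) without its last term, using the pools from step 2 in place of all occurrences of the $R_j$.

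### 2.2 Analysis

We will twice use the following observation. If $X=X'+X''$, then
$$X^w-(X'')^w=\sum_{a<w}(X'')^aX'X^{w-1-a}\quad\text{has rank at most }w\cdot\operatorname{rank}X'.\tag{3}$$
In Lemmas 2–4 we fix $1\le j\le j^*$ and write $\alpha=\alpha_j$. Put $M=4w/\alpha\le16wT$, and let $Z$ be the set of $M$-th roots of unity.

**Lemma 2 (Low rank at each frequency).** *For each $z\in Z$ there is a matrix $\Lambda_z$ of rank at most $16w\kappa^4$ with $\|Q(z)^N-\Lambda_z\|\le2^{-w}$.*

*Proof.* The entries of $Y=Q(z)^{N_1}$ are bounded in modulus by those of $Q(1)^{N_1}$, which is $\kappa$-flat with some vector $\nu$. Obtain $S$ from $Y$ by shrinking each entry $(x,y)$ of modulus above $\nu(y)$ to modulus $\nu(y)$. Then $\|S\|\le1$ and $\|Y-S\|\le1/10$, so $\|Y^2-S^2\|\le1/5$.

On $\ell_2(\nu)$, the squared Hilbert–Schmidt norm of $S$ is
$$\sum_{x,y}\frac{\nu(x)|S(x,y)|^2}{\nu(y)}\le\kappa^2.$$
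So at most $16\kappa^4$ singular values exceed $1/(4\kappa)$. Let $S'$ be the part of $S$ that corresponds to them. By Cauchy–Schwarz, $\|Sg\|_\infty\le\sqrt\kappa\|g\|_\nu$ for every $g$. Therefore
$$\|S(S-S')f\|_\infty\le\frac{\sqrt\kappa}{4\kappa}\|f\|_\nu\le\frac14\|f\|_\infty.$$
Thus $\|Y^2-SS'\|\le1/2$. Apply (3) with $X=Y^2$ and $X'=SS'$. ∎

The number $M$ of frequencies can be far larger than $k$. The next lemma removes the dependence on it.

**Lemma 3 (Low total rank).** *There are matrices $\Lambda'_z$, $z\in Z$, such that*
$$\|E_{j-1}(z)-\Lambda'_z\|\le\sqrt{nT}\,2^{-w}\qquad\text{and}\qquad\sum_{z\in Z}\operatorname{rank}\Lambda'_z\le64w^2k.$$

*Proof.* Let $\mu=\mathbf 1^\top(I-P)^{-1}$. Its entries are at least $1$, their sum is at most $nT$, and $\mu P\le\mu$. Since
$$\sum_x\mu(x)|Pf(x)|^2\le\sum_{x,y}\mu(x)P(x,y)|f(y)|^2\le\|f\|_\mu^2,$$
every power of $P$ is a contraction on $\ell_2(\mu)$. Its Hilbert–Schmidt norm there is therefore at most $\sqrt k$.

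We have $F_{j-1}=\sum_{t\ge1}p_tz^tP^t$, where $p_t=2\alpha(1-2\alpha)^{t-1}$ is a probability distribution. Each residue class modulo $M$ has probability at most $2\alpha/(1-(1-2\alpha)^M)\le4\alpha$. Parseval's identity gives
$$\sum_{z\in Z}\|F_{j-1}(z)\|_{\rm HS}^2=M\sum_{s\bmod M}\Bigl\|\sum_{t\equiv s}p_tP^t\Bigr\|_{\rm HS}^2\le M\cdot4\alpha k=16wk.$$
So the matrices $F_{j-1}(z)$ together have at most $64wk$ singular values above $1/2$. Split these off and apply (3). This gives matrices $\Lambda'_z$ with the stated total rank and with error at most $2^{-w}$ on $\ell_2(\mu)$. Finally, $\|f\|_\infty\le\|f\|_\mu\le\sqrt{nT}\|f\|_\infty$ for all $f$. ∎

**Lemma 4 (Sparse jump).** *There is a nonnegative series $J$ with at most $kK^4L^{O(1)}$ nonzero coefficients $J_t(x,y)$, all at triples with $P^t(x,y)>0$ and $t<w/\alpha$, such that $J(1)\mathbf 1\le R_j(1)\mathbf 1$ and*
$$\|(\widetilde R_j-R_j)E_{j-1}\|\le\eta,\qquad\text{where }\eta=O(wnT^32^{-w}).$$

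*Proof.* Let $R^\circ$ consist of the terms of $R_j$ of degree below $w/\alpha$. Then $\|R_j-R^\circ\|\le Te^{-w}$. On real series supported within the support of $R^\circ$, consider the linear map
$$J\longmapsto\Bigl(J(1)\mathbf 1,\ \bigl(\Lambda_zJ(z)\Lambda'_z\bigr)_{z\in Z}\Bigr).$$
By Lemmas 2 and 3, its image has real dimension at most
$$k+2\sum_{z\in Z}\operatorname{rank}\Lambda_z\cdot\operatorname{rank}\Lambda'_z\le k+2048w^3\kappa^4k\le kK^4L^{O(1)}.$$
Carathéodory's theorem says that a nonnegative combination of vectors in a $d$-dimensional space is a nonnegative combination of at most $d$ of them. So some nonnegative $J$ of the stated sparsity has the same image as $R^\circ$. In particular $J(1)\mathbf 1=R^\circ(1)\mathbf 1\le R_j(1)\mathbf 1$.

Since $\widetilde R_j-R_j=Q^N(J-R_j)$, it remains to bound $X=Q^NYE_{j-1}$, where $Y=J-R^\circ$ and $\|Y\|\le2T$. For $z\in Z$ we have $\Lambda_zY(z)\Lambda'_z=0$, and so
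$$X(z)=\bigl(Q(z)^N-\Lambda_z\bigr)Y(z)E_{j-1}(z)+\Lambda_zY(z)\bigl(E_{j-1}(z)-\Lambda'_z\bigr).$$
As $\|\Lambda_z\|\le2$, this gives $\|X(z)\|\le6T\sqrt{nT}\,2^{-w}$.

To bound the terms of high degree, evaluate the factors at $z=1+\alpha$.

- The matrix $Q(1+\alpha)$ is a move matrix of the chain $(1-\alpha^2)P$, so its norm is at most $1$.
- We have $\|(J+R^\circ)(1+\alpha)\|\le2Te^w$, because the degrees are below $w/\alpha$.
- We have $\|F_{j-1}(1+\alpha)\|\le2\alpha(1+\alpha)/(\alpha+2\alpha^2)\le2$.

The coefficients of $X$ are bounded in modulus by those of $Q^N(J+R^\circ)E_{j-1}$, and $(1+\alpha)^M\ge16^w$. Hence the part of $X$ of degree at least $M$ has norm at most $2T(2e/16)^w\le2T2^{-w}$.

The rest of $X$ is a polynomial of degree below $M$, whose values on $Z$ have norm at most $8T\sqrt{nT}\,2^{-w}$. By Fourier inversion, each of its $M\le16wT$ coefficients obeys the same bound. Summing proves the lemma. ∎

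**Lemma 5 (Accuracy, size and depth).** *For the chain of Theorem 2, Algorithm 1 returns a pool of size $(m+n^{1+1/h})L^{O(h)}$ and depth $L^{O(h)}$ whose value $\widehat G$ satisfies $\|\widehat G-G\|\le\varepsilon/2$.*

*Proof.* Since $K^{4h}=n$, all sets are singletons after at most $4h$ levels of recursion. Every arc created is allowed, because each recursive chain is a scaled submatrix of the original one.

*Size and depth.* Put $\mathrm{vol}(W)=\sum_{x\in W}(K^4+\deg^+(x))$, with out-degrees taken in the original chain. One call uses $L^{O(1)}$ copies of each recursive pool and $L^{O(1)}\mathrm{vol}(W)$ further arcs. By Lemma 1,
$$\sum_j\sum_{U\in\mathcal U_j}\mathrm{vol}(U)\le j^*\omega\,\mathrm{vol}(W).$$
A path crosses $L^{O(1)}$ recursive pools and $L^{O(1)}$ further arcs. So the depth, and the ratio of size to volume, grow by a factor $L^{O(1)}$ per level. The volume at the top is $m+n^{1+1/h}$.

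*Error with exact recursive pools.* By (2) and Lemma 4, $\widetilde R_j(1)\mathbf 1\le R_j(1)\mathbf 1$. Hence $\|\widetilde R_j\|\le\min(T,1/\alpha_j)$, and $\widetilde B_j=\frac12(I+\alpha_jzP\widetilde R_j)$ has norm at most $1$.

In each product of (1), replace the occurrences of $R_i$ by $\widetilde R_i$ one at a time, *from left to right*. At each replacement, the product on the left has norm at most $T$. The product on the right is still exact, so by commutativity it equals $E_{i-1}B_i^{a'}$ for some $a'\ge0$. By Lemma 4 the replacement costs at most $T\eta$. There are at most $(j^*w)^2$ replacements. Dropping the last term of (1) costs another $T2^{-w}$.

*Error with approximate recursive pools.* Suppose each $G_U$ is replaced by a series within distance $\delta$. The rows of $A$ and $Q$ are averages over sets, so each of $A$ and $Q$ changes by at most $\delta$. A product of $s$ factors of norm at most $1$ changes by at most $2s\delta'$ when each factor changes by at most $\delta'\le1/s$. For small $\delta$, it follows that (2) changes by $O(N^2T\delta)$, and the whole expression by $O((j^*wNT)^2\delta)$.

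Altogether there is $\Xi=(nTw)^{O(1)}$ such that a call has error at most $\Xi(\delta+2^{-w})$ whenever $\Xi\delta\le1$. The base case is a truncated geometric series, with error at most $Te^{-w}$. By induction the final error is at most $(2\Xi)^{4h+1}2^{-w}$. We have $\log\Xi=O(L+\log C)$ and $h\le L$. So for large $C$ this error is at most $\varepsilon/2$, and the condition $\Xi\delta\le1$ holds at every level. ∎

**Proof of Theorem 2.** Let $q=\mathbf 1-P\mathbf 1$. A walk from $r$ has last vertex $y$ after exactly $t$ steps with probability $G_t(r,y)q(y)$. By Lemma 5, the measure $\widehat G_t(r,y)q(y)$ is within $\varepsilon/2$ of this law in $\ell_1$. Its normalization is therefore within $\varepsilon/2$ in total variation.

For a node $u$ of the pool, let $f(u)$ be the total weight of the paths from $u$ to the designated sinks, where a path to sink $y$ gets the extra factor $q(y)$. Delete the nodes with $f=0$. Start at source $r$, and from a node $u$ follow an arc $u\to u'$ of weight $a$ with probability $af(u')/f(u)$. Return the label of the sink reached and the total length of the path. The probabilities telescope, so the output has exactly the normalized law.

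An alias table [Wal77] samples from a finite distribution in constant time and linear space, and we keep one at each node. Rounding the tables to $L^{O(1)}$ bits adds at most $\varepsilon/2$ to the error. Lengths also take $L^{O(1)}$ bits. The bounds now follow from Lemma 5. ∎

## 3 From random lifetimes to prescribed lengths

Let $P$ now be stochastic, let $L=\log_2(n\ell/\varepsilon)$, and put $s=\lceil400L\rceil$. For each integer $0\le i\le\log_2\ell$, apply Theorem 2 with error $\varepsilon/(2s)$ to the chain $(1-2^{-i-1})P$, whose lifetime is at most $2\ell$. Call the resulting structure $\mathcal D_i$.

> **Algorithm 2: Query$(r,t)$**
>
> 1. Set $x\leftarrow r$.
> 2. While $t>0$, for at most $s$ iterations:
>    - draw a vertex $y$ and a length $\tau$ from $\mathcal D_{\lfloor\log_2t\rfloor}$, started at $x$;
>    - if $\tau\le t$, set $(x,t)\leftarrow(y,t-\tau)$.
> 3. Return $x$.

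**Proof of Theorem 1.** The size and time bounds follow from Theorem 2. At a cost of $\varepsilon/2$ in error, we may assume that all draws are exact.

The length $\tau$ is then geometric with parameter $\alpha=2^{-\lfloor\log_2t\rfloor-1}$, whatever $x$ is. Given $\tau$, the vertex $y$ has law $P^\tau(x,\cdot)$. So, conditioned on any sequence of lengths that brings $t$ to zero, the answer has exactly the required law.

We have $1/2\le\alpha t<1$ and $\alpha\le1/2$. There are at least $t/2$ integers in $[t/2,t]$, and each has probability at least $\alpha(1-\alpha)^t\ge\alpha/4$. So an iteration at least halves $t$ with probability at least $1/16$. At most $L$ such iterations are needed. By a Chernoff bound, $t$ fails to reach zero with probability at most $e^{-3L}\le\varepsilon/2$. ∎

**PageRank and other diffusions.** The length can be drawn at query time. One structure therefore samples from any mixture of $P^0,\dots,P^\ell$ whose length distribution can be sampled. Up to truncation, this covers heat kernels and personalized PageRank with every teleport probability above $\ln(1/\varepsilon)/\ell$. Chaining queries gives the positions of one walk at any increasing list of times, with the errors adding up.

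**Parallel queries.** Suppose $\ell$ and $1/\varepsilon$ are polynomial in $n$ and $h$ is constant. Each step of a query is a table lookup, and polynomially many lookups take $O(1)$ rounds of fully scalable MPC by sorting [GSZ11]. Once the pool is stored, $B^*\le\mathrm{poly}(n)$ queries with arbitrary roots and lengths take polylogarithmically many rounds and total space $\widetilde O(m+n^{1+1/h}+B^*)$.

## 4 A lower bound

The proof combines random 2-lifts [BL06], the small bias of parities along expander walks (see [Ta17]), and cell sampling [PTW10].

**Proof of Theorem 3.** By [LPS88], for infinitely many $k$ there is a $30$-regular graph on $k$ vertices with girth $\Omega(\log k)$ whose transition matrix $P$ has second eigenvalue at most $1/2$. Let $t$ be the largest integer below half the girth.

A signing $\sigma$ of the edges defines a $30$-regular graph on $n=2k$ vertices, in which $(x,a)$ is adjacent to $(y,a\sigma_{xy})$ for $a=\pm1$. Two $t$-step walks from $r$ to $v$ together traverse a tree, so they have the same product of signs. Call it $s_\sigma(r,v)$. The lifted walk from $(r,1)$ ends at $(v,s_\sigma(r,v))$ with probability $P^t(r,v)$.

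For functions on the support of $P^t$, put $\langle f,g\rangle=\frac1k\sum_{r,v}P^t(r,v)f(r,v)g(r,v)$.

**Claim 1.** *For independent uniform $\sigma,\sigma'$, we have $|\langle s_\sigma,s_{\sigma'}\rangle|\le0.99^t$ except with probability $2^{-k}$.*

*Proof.* Let $S$ be $P$ with its entries multiplied by the signs $\sigma\sigma'$, and let $u=\mathbf 1/\sqrt k$. The inner product equals $u^\top S^tu$. By Hoeffding's inequality, $|g^\top Sg|\le k/2$ holds for all $g\in\{\pm1\}^k$ except with probability $2^{k+1}e^{-15k/8}\le2^{-k}$.

Suppose that this holds and that a unit vector $f$ has $|f^\top Sf|\ge0.99$. Then $|f|^\top P|f|\ge0.99$. The eigenvalue bound gives $(u^\top|f|)^2\ge0.98$, so $|f|$ is within distance $0.2$ of $u$. Hence $f$ is within $0.2$ of $g/\sqrt k$ for a sign vector $g$, and $|g^\top Sg|/k\ge0.99-0.4>1/2$. This is a contradiction, so $S$ has spectral norm at most $0.99$. ∎

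Choose $b=\Theta(n/\log n)$ so that $b$ addresses and their contents take at most $k/4$ bits. We may assume that every query reads exactly $q\le b/2$ distinct words. A uniformly random set $\mathcal C$ of $b$ words contains any given $q$ words with the same probability $p\ge(b/(2\lambda n))^q$.

Let $a^\pm(r,v)$ be the probability that the query at $(r,1)$ returns $(v,\pm s_\sigma(r,v))$. Let $a_{\mathcal C}^\pm(r,v)$ be the probability that it does so while reading only words of $\mathcal C$. Define $g_{\mathcal C}$ entrywise as $s_\sigma(a_{\mathcal C}^+-a_{\mathcal C}^-)/P^t$, clipped to $[-1,1]$.

The numerator is the probability of returning $(v,1)$ within $\mathcal C$ minus that of returning $(v,-1)$ within $\mathcal C$. So $g_{\mathcal C}$ is determined by the addresses and contents of $\mathcal C$. Entrywise,
$$P^tg_{\mathcal C}s_\sigma\ \ge\ \min(a_{\mathcal C}^+,P^t)-a_{\mathcal C}^-\ \ge\ a_{\mathcal C}^+\min(1,P^t/a^+)-a_{\mathcal C}^-.$$
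The right side has expectation $p(\min(a^+,P^t)-a^-)$ over $\mathcal C$. The error bound gives $\sum_v\min(a^+,P^t)\ge3/4$ and $\sum_va^-\le1/4$ for each $r$. So for each $\sigma$, some $\mathcal C$ has $\langle g_{\mathcal C},s_\sigma\rangle\ge p/2$.

There are at most $2^{k/4}$ possible functions $g_{\mathcal C}$. One of them therefore works for a set $\Sigma$ of signings of density at least $2^{-k/4}$. By Cauchy–Schwarz and Claim 1,
$$p^2/4\le\mathbb E_{\sigma,\sigma'\in\Sigma}\langle s_\sigma,s_{\sigma'}\rangle\le0.99^t+2^{-k/2}.$$
Taking logarithms gives $q\log(2\lambda n/b)=\Omega(\log n)$. ∎

## Appendix A: Proof of Lemma 1

We show that while the walk has not spread out, each move uses up a noticeable amount of entropy. Only $O(\log n)$ entropy is available, so few moves suffice.

Let $X_0,X_1,\dots$ be the walk, with $X_t=\dagger$ once it has died. Let $b$ be the least positive integer with $2^b\ge100(b+1)T$, so that $b=O(L)$. Put
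$$\gamma=\frac1{100(b+1)},\qquad\beta=\frac\gamma{56},\qquad\Phi^*=1+\ln(n+1).$$

**Clocks and levels.** Let $\xi_0,\xi_1,\dots$ be uniform in $[0,1]$, independent of each other and of the walk. For $0\le i\le b$, *clock $i$ rings* at time $t$ if $\xi_t\le2^{-i}$. Let $\pi_i(x,\cdot)$ be the law, on $W\cup\{\dagger\}$, of the walk from $x$ at the first ring of clock $i$. For $c\in W$ put $\rho_i(c)=\frac1k\sum_x\pi_i(x,c)$. These numbers are positive and sum to at most $1$.

Call $x$ *$i$-concentrated* if
$$\sum_{c\in W}\bigl(\pi_i(x,c)-2K\rho_i(c)\bigr)_+>\gamma.$$
No vertex is $b$-concentrated, because $\pi_b(x,W)\le2^{-b}T\le\gamma$. The *level* of $x$ is the least $i$ for which $x$ is not $i$-concentrated.

Our candidate sets are
$$U_{i,c,\theta}=\{y\in W:\pi_i(y,c)>\theta\},\qquad c\in W,\quad K\rho_i(c)<\theta<1.$$
By Markov's inequality, each has at most $k/K$ vertices.

**Entropy.** Fix $i$. For $y\in W$ let $\Phi(y)=1+H(\pi_i(y,\cdot))\le\Phi^*$, where $H$ is entropy in nats. Put $\Delta=\Phi-(1-2^{-i})P\Phi$ on $W$, and $\Delta(\dagger)=0$. The law $\pi_i(y,\cdot)$ is a mixture of point masses and of the laws $\pi_i(y',\cdot)$, the latter with weights $(1-2^{-i})P(y,y')$. Concavity of entropy gives $\Delta\ge0$.

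The walk is *active* at time $t$ if $X_t\in W$ and clock $i$ has not rung before time $t$. Let $\delta_t=\Delta(X_t)$ if it is active, and $\delta_t=0$ otherwise. For $x\in U$, define the *gain*
$$g_i(x,U)=\mathbb E_x\sum_{t<\tau_U}\delta_t,\qquad\tau_U=\min\{t:X_t\notin U\}.$$

**Claim 2.** *Let $x$ be $i$-concentrated. The pairs $(c,\theta)$ whose candidate set $U_{i,c,\theta}$ contains $x$ and has gain at least $\beta/2$ have total Lebesgue measure at least $\gamma/4$.*

*Proof.* Let $V_t$ be the conditional law of the position at the first ring, given $X_0,\dots,X_t$ and $\xi_0,\dots,\xi_{t-1}$. It is a martingale. It equals $\pi_i(X_t,\cdot)$ while the walk is active, and is a point mass afterwards. By the definition of $\Delta$, the process
$$\mathbf 1[\text{active at }t]+H(V_t)+\sum_{s<t}\delta_s$$
is also a martingale.

Let $\sigma$ be the first time $t$ at which the walk is inactive or $\sum_{s\le t}\delta_s>\beta$. It is almost surely finite, and $\sum_{s<\sigma}\delta_s\le\beta$. With $\psi(a)=a\ln a-a+1\ge0$, the identity $\mathbb EV_\sigma=V_0$ gives
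$$H(V_0)-\mathbb EH(V_\sigma)=\sum_cV_0(c)\,\mathbb E\,\psi\bigl(V_\sigma(c)/V_0(c)\bigr).$$
By optional stopping, this quantity plus $\Pr[\text{inactive at }\sigma]$ is at most $\beta$.

Let $p_c$ be the probability that $V_t(c)\le V_0(c)/2$ for some $t\le\sigma$. The function $\psi$ is convex and exceeds $1/7$ on $[0,1/2]$. Doob's maximal inequality therefore gives $\sum_cV_0(c)p_c\le7\beta$. So the vertices with $p_c>1/4$ have $V_0$-mass at most $28\beta=\gamma/2$.

The pairs with $K\rho_i(c)<\theta<V_0(c)/2$ have measure above $\gamma/2$, since $x$ is $i$-concentrated. Those with $p_c>1/4$ account for at most $\gamma/4$. Take any other such pair. With probability at least $3/4-\beta\ge1/2$, the walk is active at time $\sigma$ and $X_0,\dots,X_\sigma$ all lie in $U=U_{i,c,\theta}$. On this event $\sum_{t<\tau_U}\delta_t>\beta$. ∎

**The family.** Select triples $(i,c,\theta)$ by a Poisson process of intensity $u=4\gamma^{-1}\ln(4n(b+1))$ in $\theta$. By Claim 2 and a union bound, with probability at least $3/4$ the following holds for all $i$: every $i$-concentrated vertex $x$ lies in a selected set $U$ with $g_i(x,U)\ge\beta/2$.

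The number of selected sets containing a given $y$ is Poisson with mean at most $u\sum_{i,c}\pi_i(y,c)\le u(b+1)$. By a Chernoff bound, with probability at least $3/4$ it is at most $6u(b+1)$ for all $y$.

Fix an outcome with both properties, remove the empty sets, and add all singletons. This family $\mathcal U$ satisfies parts 1 and 2 of the lemma with $\omega=6u(b+1)+1$. From now on we view the walk as a sequence of moves for $\mathcal U$.

**Claim 3.** *Let $i<b$, and let $\zeta$ be the first ring of clock $i+1$. From any start, the expected number of moves that begin at a time at most $\zeta$ from an $i$-concentrated vertex is at most $N_0=4\omega\Phi^*/\beta$.*

*Proof.* Use $\Phi$ and $\Delta$ for clock $i$. For each such move, sum $\Delta(X_t)$ over the times of the move before its exit, up to and including the first ring of clock $i$ since the move began. The move picks a set of gain at least $\beta/2$ with probability at least $1/\omega$. So, given the past, this sum has expectation at least $\beta/(2\omega)$.

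The times counted for different moves are disjoint. They are all at most $\zeta$, because clock $i$ also rings at $\zeta$. With $a=2^{-i-1}$ we have $\Delta=(I-(1-a)P)\Phi+aP\Phi$, and hence
$$\mathbb E_x\sum_{t\le\zeta}\Delta(X_t)=\bigl[(I-(1-a)P)^{-1}\Delta\bigr](x)\le2\Phi^*.$$
Dividing by $\beta/(2\omega)$ proves the claim. ∎

**Epochs.** Fix a start $x$. The first epoch begins at time $0$. Suppose an epoch begins at time $s$ at a vertex of level $i$, and let $\zeta\ge s$ be the next ring of clock $i$. If some move begins in $(s,\zeta]$ at a vertex of level below $i$, then the first such move begins a new epoch. Otherwise this epoch is the last, and we put $\zeta^*=\zeta$.

Whether an epoch begins at time $s$ does not depend on $\xi_s,\xi_{s+1},\dots$ or on the set chosen at time $s$. So each epoch starts a fresh copy of the process. Each level has at most one epoch.

Let $N^*$ be the number of moves begun up to time $\zeta^*$. In an epoch of level $i\ge1$, all moves begin at $(i-1)$-concentrated vertices. An epoch of level $0$ has one move. By Claim 3, $\mathbb EN^*\le(b+1)N_0$. So for $N_1=\lceil100(b+1)N_0\rceil$,
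$$\Pr[N^*>N_1]\le1/100.\tag{4}$$

For $c\in W$, let $p(c)=\Pr[X_{\zeta^*}=c]$ and $\rho(c)=2K\sum_i\rho_i(c)$. Let $a_i(y)$ be the probability that an epoch of level $i$ begins at $y$. Then
$$p(c)\le\sum_{i,y}a_i(y)\pi_i(y,c),\qquad\sum_ya_i(y)\le1.$$
A vertex with $a_i(y)>0$ is not $i$-concentrated. Therefore
$$\sum_{c\in W}(p(c)-\rho(c))_+\le(b+1)\gamma=1/100.\tag{5}$$

**Flatness.** If $X_{\zeta^*}=c\in W$, discard the run with probability $(1-\rho(c)/p(c))_+$, using an independent coin. Also discard it if $N^*>N_1$. By (4) and (5), a run is discarded with probability at most $1/50$. For each $c\in W$, it is kept with $X_{\zeta^*}=c$ with probability at most $\rho(c)$.

Write $Q$ for the move matrix, and $\mathrm{ex}_U(c,\cdot)$ for the law of the exit vertex from $U$ starting at $c$, restricted to $W$. A kept run that is dead at time $\zeta^*$ does not survive $N_1$ moves. Otherwise, at time $\zeta^*$ it is at some vertex $c$ in its current set $U$. Given the past, the end of move number $N_1$ then has law $\mathrm{ex}_U(c,\cdot)Q^{N_1-N^*}$ on $W$.

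Thus the contribution of the kept runs to $Q^{N_1}(x,\cdot)$ is entrywise at most
$$\nu=\sum_{c\in W}\rho(c)\sum_{U\ni c}\ \sum_{a<N_1}\mathrm{ex}_U(c,\cdot)Q^a.$$
This vector does not depend on $x$, and its mass is at most $2K(b+1)\omega N_1$. The discarded runs contribute mass at most $1/50$. Adding $1/k$ to each entry makes $\nu$ positive, and shows that $Q^{N_1}$ is $\kappa$-flat with $\kappa=2K(b+1)\omega N_1+1$. ∎
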